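\documentclass[onecolumn,journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\bP{\mathbf P}\def\bE{\mathbf E}\def\R{\mathbb R}\def\E{\mathbb E}\def\one{\mathbb I}
\def\cF{\mathcal F}\def\cK{\mathcal K}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cL{\mathcal L}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Memory and computation needed for exactly optimal disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known optimal rules for detecting a disorder with a given precision store a whole window of observations and compare it with an implicitly defined threshold. We ask whether they can be simplified. First, a Wiener process acquires a known drift at an exponential time. The delay penalty is nondecreasing and satisfies a non-oscillation condition at infinity, which holds for all bounded, power and exponential penalties. We prove that the least dimension of a continuously differentiable statistic that suffices for an optimal rule equals the dimension of the span of the shifted increments of the penalty. Thus a detector of fixed finite dimension exists if and only if the penalty is an exponential polynomial. This is a converse to a construction of Shiryaev. No such detector maximizes $\bP(|\tau-\theta|\le h)$, and one minimizes $\bE|\tau-\theta|^\alpha$ only for integer $\alpha$. Second, for a geometric prior with rational parameter we construct one pair of finite Markov chains with positive transition probabilities for which the optimal decision to stop, with admissible delay $d$, is EXPTIME-complete. Its deterministic worst-case time is exponential in $d$, unconditionally. Both results concern exact optimality.
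\end{abstract}

\begin{center}\small
\textbf{AMS Subject Classification:} Primary 60G40; Secondary 62L15, 62B05, 68Q17
\end{center}

\section{Introduction}

An observed process changes its law at a hidden random moment $\theta$, and an alarm is raised at a stopping time $\tau$. When the delay is penalized linearly, Shiryaev~\cite{shi63} showed that an optimal observer of a Wiener process has to remember only one number. The same is true for exponential penalties (Poor~\cite{poor}, Beibel~\cite{beibel}) and for the expected miss (Karatzas~\cite{kar}). For sums of products of polynomials and exponentials, Shiryaev~\cite{shi08} constructed finite Markov families of sufficient statistics in the generalized Bayesian setting. Bayraktar, Dayanik and Karatzas~\cite{bdk} give a sufficient condition of this kind for an unknown post-change parameter.

Bojdecki~\cite{boj} proposed to maximize the probability that $\tau$ falls within a given distance of $\theta$. His problem was solved for Markov sequences by Sarnowski and Szajowski~\cite{ss}, and with separate tolerances for early and late alarms by Ochman-Gozdek, Sarnowski and Szajowski~\cite{oss}. For admissible delay $d$ their rule stores $d+2$ observations, and its threshold is the limit of a recursion on functions of $d+1$ variables. The recent optimal rule of Tajer and Heydari~\cite{th} also depends on a whole window. These solutions leave open whether a better idea could remove the window or the recursion. We show that in general neither can be removed.

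Theorem~\ref{memory} finds the exact memory of optimal rules in the Wiener problem, among smooth statistics, for every nondecreasing penalty satisfying condition (A) below. It is easy to see that the \emph{conditional risk} may depend on infinitely many features of the past. The difficulty is that the \emph{optimal decision} might ignore most of them. We exclude this by proving that the optimal stopping time determines all future costs inherited from the past. Theorem~\ref{time} treats finite chains, where dimension is not a meaningful measure. It shows that the rule of~\cite{oss}, in one fixed model, can carry out arbitrary exponential-time computations.

We know of no earlier necessity theorem for optimal disorder detectors. The nearest results are the nonexistence of certain finite-dimensional filters~\cite{hms} and the uniqueness theorem of Kruse and Strack~\cite{ks} for inverse stopping of one-dimensional diffusions. Exponential-time completeness in stochastic control is known for queueing networks~\cite{pt}, where the network is part of the input. Our reduction uses alternation~\cite{cks} and the classical double-rail encoding of Boolean values~\cite{gold}.

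Section~\ref{form} describes the two models, and Section~\ref{sol} contains the theorems. Auxiliary facts are collected in the Appendix.

\section{Formulation of the problem}\label{form}

\subsection{The Wiener process}

Let $X$ be the coordinate process on the space $C_0[0,\infty)$ of continuous paths starting at $0$, and let $\cF_t=\sigma(X_s:s\le t)$. Fix $\lambda,\mu,c>0$. Under $\bP$, the moment $\theta$ is exponential with rate $\lambda$, and $X_t-\mu(t-\theta)^+$ is a standard Wiener process independent of $\theta$. Let $\bP^0$ and $\bP^1$ be the laws of the Wiener process with drift $0$ and $\mu$. The three laws of $X$ are equivalent on each $\cF_t$. Below, ``a.s.'' refers to $\bP^0$.

Stopping times take values in $[0,\infty]$. Completing the filtration adds nothing, since every stopping time of the completed Brownian filtration is a.s.\ equal to one of $(\cF_t)$.

A \emph{penalty} is a nondecreasing right-continuous function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ and $G\not\equiv0$. Monotone functions are extended to $\infty$ by their limits. A stopping time is \emph{optimal} if it minimizes
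\begin{equation}\label{risk}
R(\tau)=c\,\bP(\tau<\theta)+\bE\,G((\tau-\theta)^+).
\end{equation}
By the lack of memory of $\theta$, penalties for early alarms reduce to the constant $c$. In particular,
\begin{align}
R(\tau)&=1-\bP(-h_1\le\theta-\tau\le h_2)&&\text{if } G=\one_{[h_1,\infty)},\ c=e^{-\lambda h_2},\label{window}\\
R(\tau)&=\bE|\tau-\theta|^\alpha&&\text{if } G(s)=s^\alpha,\ c=\Gamma(\alpha+1)\lambda^{-\alpha},\label{power}
\end{align}
where $h_1,\alpha>0$ and $h_2\ge0$. In (\ref{window}) we use that $\bP(\tau=\theta+h_1)=0$, which holds because the $\bP^0$-law of $\tau$ has at most countably many atoms.

We impose the following non-oscillation condition.
\begin{itemize}
\item[(A)] For every $t>0$ and $f\in C[0,t]$, the integral $\int_0^tf(a)G(s+a)\,da$ has a limit in $[-\infty,\infty]$ as $s\to\infty$.
\end{itemize}
Every bounded penalty satisfies (A). So does every penalty that, for large $s$, is a convergent function plus a finite linear combination of terms $s^\alpha e^{\beta s}$ with real $\alpha,\beta$. Indeed, each term contributes a convergent series $e^{\beta s}\sum_{j\ge0}c_js^{\alpha-j}$, and a finite sum of these is zero or is asymptotic to its leading term.

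A measurable map $Z:C_0[0,t]\to\R^k$ is \emph{sufficient for $\tau$ at time $t$} if
\begin{equation}\label{suff}
\tau=t+F\bigl(Z(X|_{[0,t]}),\,X_{t+\cdot}-X_t\bigr)\quad\text{a.s. on }\{\tau>t\}
\end{equation}
for a measurable $F$ such that every $F(z,\cdot)$ is a stopping time. For example, if $\tau$ is the entrance time of a recursively updated process into a closed set, then the current state of that process is sufficient.

We call $Z$ \emph{smooth} if it is continuously Fr\'echet differentiable in the uniform norm. Some regularity is necessary, because one Borel function can encode the whole path. No regularity is required of $F$. Put
\[
T_aG(s)=G(a+s)-G(a),\qquad n_t=\dim\operatorname{span}\{T_aG:0\le a<t\}.
\]
An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. Its \emph{order} is the least order of such an equation.

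\subsection{Finite Markov chains}

Let $\E$ be finite, and let $f^0_x(y),f^1_x(y)$ be strictly positive transition probabilities on $\E$. Let $\bP(\theta=j)=qp^{j-1}$ for $j\ge1$, where $q=1-p\in(0,1)$. The state $X_0=x$ is fixed. The transition to $X_n$ follows $f^0$ if $n<\theta$ and $f^1$ otherwise. The problem is to maximize
\begin{equation}\label{disc}
\bP(0\le\tau-\theta\le d).
\end{equation}
This is the problem $\mathfrak D_{d0}$ of~\cite{oss} with no prior mass at zero. Running time will refer to deterministic Turing machines.

\section{Solution of the problem}\label{sol}

\subsection{Memory of the optimal rules}

Put
\[
L_t=e^{\mu X_t-\mu^2t/2},\qquad S_t=\log L_t+\lambda t,\qquad
\Psi_t=\int_{(0,t]}e^{S_t-S_{t-a}}\,dG(a).
\]
Let $\cK$ be the set of continuous nondecreasing functions $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, with the topology of locally uniform convergence. We call its elements \emph{schedules}. The number $\Phi(s)$ will be the cost of waiting $s$ more units of time that is due to a disorder in the past. For a stopping time $\sigma$ define
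\[
b(\sigma)=\bE^0\int_0^\sigma e^{-\lambda s}(c-\Psi_s)\,ds,\qquad
J(\Phi,\sigma)=b(\sigma)-\bE^1\Phi(\sigma),\qquad
v(\Phi)=\sup_\sigma J(\Phi,\sigma).
\]
Here $J\in[-\infty,c/\lambda]$ and $v\ge J(\cdot,0)=0$. Since $\bE^0\Psi_s\le e^{\lambda s}G(s)$, the number $b(\sigma)$ is finite for bounded $\sigma$, and
\begin{equation}\label{small}
b(s)>0\quad\text{for all small constants }s>0.
\end{equation}
A time attaining $v(\Phi)$ is called \emph{optimal for $\Phi$}. An initial schedule $\Phi$ evolves along the observed path by
\begin{equation}\label{flow}
\Phi_r=e^{S_r}T_r\Phi+\int_0^re^{S_r-S_{r-a}}\,T_aG\,da.
\end{equation}
This is a continuous $\cK$-valued process. Since $T_rT_a=T_{r+a}$, after any time $t$ it evolves from $\Phi_t$ by the same formula, driven by the new increments.

\begin{lemma}\label{gain}
We have $R(\tau)=c-\lambda J(0,\tau)$. If $\rho\le\sigma$ are stopping times, then
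\begin{equation}\label{split}
J(\Phi,\sigma)=J(\Phi,\rho)+\bE^0\bigl[e^{-\lambda\rho}J(\Phi_\rho,\sigma^\rho);\ \rho<\infty\bigr],
\end{equation}
where $\sigma^\rho$ is $\sigma-\rho$ regarded as a function of the increments after $\rho$, with the past frozen.
\end{lemma}

\begin{proof}
Conditioning on $\theta$ gives $\bP(\theta\le\tau)=\lambda\bE^0\int_0^\tau e^{-\lambda s}ds$ and
\[
\bE\,G((\tau-\theta)^+)=\int dG(a)\int_0^\infty\lambda e^{-\lambda u}\,
\bE^0\Bigl[\frac{L_{u+a}}{L_u};\ \tau\ge u+a\Bigr]du
=\lambda\bE^0\int_0^\tau e^{-\lambda s}\Psi_s\,ds.
\]
This proves the first claim. Next, $\bE^1\Phi(\sigma)=\bE^0\int_0^\sigma L_s\,d\Phi(s)$, so $J(\Phi,\sigma)=\bE^0Y^\Phi_\sigma$, where
\[
Y^\Phi_r=\int_0^re^{-\lambda s}(c-\Psi_s)\,ds-\int_0^rL_s\,d\Phi(s).
\]
Let a tilde denote evaluation on $X_{r+\cdot}-X_r$. Then
\[
e^{-\lambda s}\Psi_{r+s}=e^{-\lambda s}\widetilde\Psi_s
+\widetilde L_s\int_{(s,r+s]}e^{S_r-S_{r+s-a}}\,dG(a).
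\]
By Fubini's theorem, the last integral is a density in $s$ of the second term of (\ref{flow}). Hence $Y^\Phi_{r+s}=Y^\Phi_r+e^{-\lambda r}\widetilde Y^{\Phi_r}_s$. The strong Markov property gives (\ref{split}).
\end{proof}

Let $\cC=\{v>0\}$ and $\cD=\{v=0\}$. A schedule lying pointwise below an element of $\cC$ is in $\cC$, and one lying above an element of $\cD$ is in $\cD$. By (\ref{small}), $0\in\cC$.

\begin{lemma}\label{opt}
The set $\cD$ is closed and convex, and $\inf\{r\ge0:\Phi_r\in\cD\}$ is optimal for $\Phi$. Every $\sigma$ that is optimal for $\Phi$ has the following properties.
\begin{itemize}
\item[(i)] $\Phi_\sigma\in\cD$ a.s.\ on $\{\sigma<\infty\}$.
\item[(ii)] For each fixed $r>0$, a.s.\ on $\{\sigma>r\}$, the time $\sigma^r$ is optimal for $\Phi_r$, and $\Phi_r\in\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
By monotone convergence, $J(\Phi,\cdot)$ is continuous along increasing sequences of stopping times. Thus $v$ is the supremum of the continuous affine functions $J(\cdot,\sigma)$ with bounded $\sigma$, and $\cD$ is closed and convex. Since $\cK$ is separable and metrizable, there is a sequence of bounded times $\sigma_i$ with $v=\sup_iJ(\cdot,\sigma_i)$.

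On $[0,N]$ the process $Y^\Phi$ is continuous and $\bE^0\sup_{s\le N}|Y^\Phi_s|<\infty$. Hence the first time it meets its Snell envelope is optimal for horizon $N$ \cite[Section~2.1]{ps}. These times increase with $N$, so their limit is optimal for $\Phi$.

Let $\sigma$ be any optimal time. If (i) failed, then for some $i$ we could prolong $\sigma$ by $\sigma_i$ on the event $\{\sigma<\infty,\ J(\Phi_\sigma,\sigma_i)>0\}$ and strictly increase $J$, by (\ref{split}). Thus (i) holds. The entrance time into $\cD$ is therefore a.s.\ at most $\sigma$, and (\ref{split}) shows that it is optimal too. Replacing $\sigma^r$ by $\sigma_i$ wherever the latter is better proves the first claim of (ii).

For the second claim, consider the measurable set $N_r$ of paths on $[0,r]$ for which $\sigma>r$, $\sigma^r$ is optimal for $\Phi_r$, and $\Phi_r\in\cD$. Suppose it contains both $x(u)$ and $x(u)+\xi u$ with $\xi>0$. Let $B$ and $\bar B$ be their schedules at time $r$. Since $B\in\cD$, (\ref{small}) gives $B(s)>0$ for all $s>0$. The weights in (\ref{flow}) are strictly larger for the second path, except at $a=0$. So $\bar B-B$ is nondecreasing and strictly positive on $(0,\infty]$. The second path supplies a strictly positive time $\bar\sigma$ with $J(\bar B,\bar\sigma)=0$. Then $J(B,\bar\sigma)>0$, contrary to $B\in\cD$.

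Thus $N_r$ meets each such line of paths at most once. Given the bridge $(X_u-uX_r/r)_{u\le r}$, the variable $X_r$ has a density. Hence $N_r$ is null.
\end{proof}

The next lemma is the main step. We find a time after which one schedule is strictly more expensive than the other. We then steer the observations so that an alarm by that time is compulsory for the first and forbidden for the second.

\begin{lemma}\label{rigid}
Let $\Phi,\bar\Phi\in\cC$, and suppose that $\Delta=\bar\Phi-\Phi$ has a limit $\Delta(\infty)\in[-\infty,\infty]$. If some stopping time is optimal for both $\Phi$ and $\bar\Phi$, then $\Phi=\bar\Phi$.
\end{lemma}

\begin{proof}
Suppose $\Delta\not\equiv0$. Since $\Delta$ is continuous and $\Delta(0)=0$, there is $r_1>0$ with $\Delta(r_1)\ne\Delta(\infty)$. After exchanging the schedules if necessary, choose $\varepsilon>0$ with $\Delta(r_1)+\varepsilon<\Delta(\infty)$. The function $\Delta(u)+\varepsilon e^{-u}$ attains its minimum over $[r_1,\infty)$ at some $r$. Therefore
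\begin{equation}\label{sun}
T_r\Delta(s)\ge\varepsilon e^{-r}(1-e^{-s})\ge\tfrac12\varepsilon e^{-r}(s\wedge1),\qquad s\ge0.
\end{equation}

\emph{Step 1: descent.} By Lemma~\ref{descent} there is $M>0$ such that, along the path $S_u=-Mu$, we have $\Phi_u\in\cC$ for all $u\le r$. Let $B=\Phi_r$ and $\bar B=\bar\Phi_r$ along this path. By (\ref{flow}) and (\ref{sun}), for some $\kappa>0$,
\begin{equation}\label{gap}
\bar B(s)\ge B(s)+\kappa(s\wedge1).
\end{equation}

\emph{Step 2: separation by scaling.} We claim that there are $1\le z_0<z_1$ with
\begin{equation}\label{sep}
z_0\bar B\in\cD,\qquad z_1B\in\cC.
\end{equation}
Lemma~\ref{entropy} gives $b(\sigma)\le K\bE^1(\sigma\wedge1)$ for all $\sigma$. So $z\bar B\in\cD$ for $z\ge K/\kappa$. Let $z_0$ be the least $z\ge1$ with $z\bar B\in\cD$. If $z_0=1$, the claim follows because $\cC$ is open and contains $B$.

Otherwise choose $y\in[1,z_0)$ with $z_1=(1+\kappa/K)y>z_0$. Since $y\bar B\in\cC$, some $\sigma$ satisfies
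\[
b(\sigma)>y\bE^1\bar B(\sigma)\ge y\bE^1B(\sigma)+\frac\kappa K\,b(\sigma).
\]
Also $b(\sigma)>y\bE^1B(\sigma)$. Substituting this on the right gives $b(\sigma)>z_1\bE^1B(\sigma)$, which proves (\ref{sep}).

\emph{Step 3: a final rise.} Fix $z\in(z_0,z_1)$. For $0<\delta\le\min(1,r/2)$ consider the path
\[
S^\delta_u=-Mu+\delta^{-1}(u-r+\delta)^+\log z,\qquad 0\le u\le r,
\]
and write $\Phi^\delta_u,\bar\Phi^\delta_u$ for the schedules along it. We have $\Phi^\delta_u=\Phi_u$ for $u\le r-\delta$, and $\Phi^\delta_u\le z_1\Phi_u$ afterwards. By (\ref{sep}) and continuity, $\Phi^\delta_u\in\cC$ for all $u\le r$ once $\delta$ is small. On the other hand,
\[
\bar\Phi^\delta_r\ge z(\bar B-e_\delta),\qquad
e_\delta(s)=\int_0^\delta T_aG(s)\,da=\int_0^sT_aG(\delta)\,da\le(s\wedge\delta)\,G(s+\delta).
\]
We check that $\sup_{s>0}e_\delta(s)/\bar B(s)\to0$ as $\delta\to0$. For $s\le1$, use (\ref{gap}) and
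\[
e_\delta(s)/s\le G(\sqrt\delta+\delta)+\sqrt\delta\,G(2).
\]
For $s\ge1$ we have both $\bar B(s)\ge\kappa$ and, by (\ref{flow}),
\[
\bar B(s)\ge\tfrac r2e^{-Mr}\bigl(G(s+r/2)-G(r)\bigr).
\]
Hence $G(s+\delta)\le C\bar B(s)$ with $C$ independent of $s$ and $\delta$, and $e_\delta(s)\le C\delta\bar B(s)$. We can therefore fix $\delta$ so small that also $\bar\Phi^\delta_r\ge z'\bar B$ for some $z'>z_0$.

\emph{Step 4: contradiction.} A uniform change of $S$ by at most $\gamma$ changes the schedules by pointwise factors in $[e^{-2\gamma},e^{2\gamma}]$. Together with Lemma~\ref{descent}, this gives a neighbourhood of $S^\delta$ on which
\[
\Phi_u\in\cC\ \text{ for all }u\le r,\qquad\bar\Phi_r\in\cD.
\]
This neighbourhood has positive probability. On it a common optimal time satisfies a.s.\ both $\sigma>r$, by Lemma~\ref{opt}(i) for $\Phi$, and $\sigma\le r$, by Lemma~\ref{opt}(ii) for $\bar\Phi$.
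\end{proof}

From now on the initial schedule is zero, so $\Phi_t=\int_0^te^{S_t-S_{t-a}}T_aG\,da$. By Lemmata~\ref{gain} and~\ref{opt}, the time $\tau^*=\inf\{t:\Phi_t\in\cD\}$ minimizes (\ref{risk}).

\begin{theorem}\label{memory}
Let the penalty $G$ satisfy (A), and let $t>0$.
\begin{itemize}
\item[(a)] If $Z$ is sufficient at time $t$ for an optimal $\tau$, then $\Phi_t$ is a function of $Z$ on $\{\tau>t\}$, outside a null set.
\item[(b)] An optimal time with a smooth $\R^k$-valued sufficient statistic at time $t$ exists if and only if $k\ge n_t$.
\item[(c)] An optimal time with smooth sufficient statistics of bounded dimension at all times exists if and only if $G$ is an exponential polynomial. The least dimension is then the order $n$ of $G'$. It is attained by $\tau^*$, which is the entrance time into a closed set of an $n$-dimensional diffusion
\begin{equation}\label{sde}
dZ_t=\bigl(w+(A+\lambda I)Z_t\bigr)\,dt+\mu Z_t\,dX_t,\qquad Z_0=0,
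\end{equation}
with a constant matrix $A$ and vector $w$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a). By Lemma~\ref{opt}(ii), (\ref{suff}) and Fubini's theorem, there is a set $\Omega_t\subset C_0[0,t]$, equal to $\{\tau>t\}$ up to a null set, with this property: for $x\in\Omega_t$ we have $\Phi_t(x)\in\cC$, and $F(Z(x),\cdot)$ is optimal for $\Phi_t(x)$. If $x,\bar x\in\Omega_t$ and $Z(x)=Z(\bar x)$, their schedules have a common optimal time. The difference of these schedules is $\int_0^tf(a)T_aG\,da$ with continuous $f$, so it has a limit by (A). By Lemma~\ref{rigid} the schedules coincide.

Part (b). If $n_t<\infty$, then $\Phi_t$ lies in a fixed space of dimension $n_t$. Its coordinates form a smooth statistic sufficient for $\tau^*$.

Conversely, let a smooth $\R^k$-valued $Z$ be sufficient for an optimal $\tau$, and suppose $k<n_t$. By Lemmata~\ref{descent} and~\ref{opt}(i), $\Omega_t$ contains almost every point of an open ball $O$. Choose $s_0,\dots,s_k$ so that the functions $a\mapsto T_aG(s_i)$ are linearly independent on $[0,t)$. Being right-continuous, they are also independent modulo null sets. The map $\Xi(x)=(\Phi_t(x)(s_i))_{i=0}^k$ is smooth, and its derivative is
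\[
h\longmapsto\Bigl(\mu\int_0^t\bigl(h(t)-h(t-a)\bigr)e^{S_t-S_{t-a}}\,T_aG(s_i)\,da\Bigr)_{i=0}^k .
\]
This is onto $\R^{k+1}$. At the centre of $O$ it is thus invertible on some $(k+1)$-dimensional space $H$ of continuously differentiable paths. Shrink $O$ so that $\Xi$ is injective on every slice $O\cap(x+H)$.

By the Cameron--Martin and Fubini theorems, $\Omega_t$ has full Lebesgue measure in some nonempty slice. By (a), $Z$ is then a $C^1$ map from an open subset of $\R^{k+1}$ to $\R^k$ that is injective outside a null set. Near a point of maximal rank, the constant rank theorem gives $C^1$ coordinates in which $Z$ does not depend on the last coordinate. A set of full measure contains two points differing only in that coordinate. This is a contradiction.

Part (c). The equivalence and the value of the dimension follow from (b) and Lemma~\ref{rank}. To obtain (\ref{sde}), we proceed as in~\cite{shi08}. Write $G'(s)=u^\top e^{sA}w$ with $A$ of size $n$, and put $Z_t=\int_0^te^{S_t-S_{t-a}}e^{aA}w\,da$. Then $\Phi_t(s)=\int_0^su^\top e^{yA}Z_t\,dy$, and It\^o's formula gives (\ref{sde}).
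\end{proof}

\begin{corollary}
No rule optimal for the precision criterion (\ref{window}) has a smooth finite-dimensional sufficient statistic at any time $t>0$. The same holds for (\ref{power}) when $\alpha$ is not an integer. For integer $\alpha$ the least dimension is $\alpha$.
\end{corollary}

\begin{proof}
In (\ref{window}), the functions $T_aG=\one_{[h_1-a,\infty)}$, $0\le a<h_1\wedge t$, are linearly independent. For non-integer $\alpha$, so are the functions $(a+s)^{\alpha-1}$. Indeed, a linear relation extends analytically to $s>-a_0$, where $a_0$ is the least shift involved, and at $-a_0$ a high derivative of exactly one term is unbounded. Thus $n_t=\infty$ in both cases. For integer $\alpha$, the function $s^{\alpha-1}$ has order $\alpha$.
\end{proof}

\subsection{Running time of the optimal rules}

We turn to (\ref{disc}). Put $D=d+1$. For a window $w=(x_0,\dots,x_D)\in\E^{D+1}$ let
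\[
\Lambda(w)=\prod_{i=1}^D\frac{f^1_{x_{i-1}}(x_i)}{p\,f^0_{x_{i-1}}(x_i)},
\]
and let $U$ be the unique solution of the contraction equation
\begin{equation}\label{U}
U(w)=1-\Lambda(w)+p\sum_yf^0_{x_D}(y)\,U^+(x_1,\dots,x_D,y),
\end{equation}
where $U^+=\max(U,0)$. The following lemma is the reduction of~\cite{ss,oss}, expressed through running rewards.

\begin{lemma}\label{reduce}
The time $\tau^*_d=\inf\{n\ge D:U(X_{n-D},\dots,X_n)\le0\}$ maximizes (\ref{disc}). Every optimal rule waits until time $D$. At that time it stops if $U(X_0,\dots,X_D)<0$ and continues if $U(X_0,\dots,X_D)>0$.
\end{lemma}

\begin{proof}
Let $\bE^0$ now refer to the chain without a disorder. The probability (\ref{disc}) equals
\[
\sum_{n\ge0}\bigl[\bP(\theta=n+1,\tau>n)-\bP(\theta=n-d,\tau>n)\bigr]
=q\,\bE^0\sum_{n<\tau}p^n\bigl[1-\one_{\{n\ge D\}}\Lambda(X_{n-D},\dots,X_n)\bigr].
\]
The terms with $n<D$ are positive. From time $D$ on, this is a discounted stopping problem for a finite chain, and $U$ is its continuation value. Every window starting at $x$ has positive probability.
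\end{proof}

We next make an equation of this type compute. An \emph{alternating queue machine} has finitely many states and symbols. A configuration is a pair $C=(s,z_0\dots z_m)$ of a state and a queue. A non-halting state $s$ carries a gate $\phi_s\in\{\wedge,\vee\}$ and two moves $M_e(s,z_0)=(s',z')$, $e=0,1$. These lead to $C_e=(s',z_1\dots z_mz')$, and the truth value of $C$ is $[C]=\phi_s([C_0],[C_1])$. A halting state prescribes $[C]\in\{0,1\}$, and we assign it the gate $\wedge$. We say that $C$ has \emph{height} $h$ if every branch from $C$ halts after exactly $h$ moves.

Given a machine, define a directed graph on a finite set $\mathcal A$ of letters. Each letter $a$ carries a symbol $z(a)$.
\begin{itemize}
\item For each symbol there is a \emph{loading letter}, with edges to all letters.
\item A \emph{working letter} is a tuple $(s,z,y,e,\nu)$. It consists of a state $s$, its symbol $z$, a guess $y$ of the first symbol of the queue, an index $e\in\{0,1\}$, and a mode $\nu\in\{0,1\}^2\cup\{*\}$.
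\end{itemize}
A working letter with halting $s$ has no outgoing edges. Otherwise it has an edge to $(s',z',y',e',\nu')$ exactly when $(s',z')=M_{e'}(s,y)$ and one of the following holds:
\[
\nu'=*\text{ and }e'=0;\qquad\text{or}\qquad
\nu=(\nu_0,\nu_1),\ \nu'\ne*\text{ and }\phi_{s'}(\nu')=\nu_{e'}.
\]
A path $(a_0,\dots,a_m)$ \emph{represents} $(C,\nu)$ if $a_m=(s,z,y,e,\nu)$, the guess is correct, that is $y=z(a_0)$, and $C=(s,z(a_0)\dots z(a_m))$.

\begin{lemma}\label{compute}
For every rational $\beta\in(0,1/(2|\mathcal A|)]$ there is a rational function $\chi$ on $\mathcal A^2$ with the following property. For any $m\ge1$, let $W$ solve, on paths of the graph,
\begin{equation}\label{W}
W(a_0,\dots,a_m)=\chi(a_0,a_m)+\beta\sum_{a:\,a_m\to a}W^+(a_1,\dots,a_m,a).
\end{equation}
If a path represents $(C,(i,j))$ and $C$ has height $h\ge1$, then its value is
\begin{equation}\label{gate}
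W=\beta^h\bigl(\one_{\{[C_0]=i\}}+\one_{\{[C_1]=j\}}-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi(a_0,a_m)=-2$ if $a_m$ is a loading letter or its guess is wrong. For a correct guess and a non-halting state, put $\chi=1-\beta$ in mode $*$ and $\chi=-\beta$ in the other modes. For a correct guess and a halting state with truth value $i$, put $\chi=1$ in mode $(i,i)$ and $\chi=0$ otherwise. Then $W\le2$, so $W^+=0$ after every wrong guess.

Write $W(C,\nu)$ for the value at any path representing $(C,\nu)$. We show by induction on the height $h$ that
\[
W(C,*)=1-\beta^h,\qquad
\sum_{\nu\ne*:\ \phi_s(\nu)=i}W^+(C,\nu)=\beta^h\one_{\{[C]=i\}}\quad(i=0,1).
\]
For $h=0$ this is the definition of $\chi$. For $h\ge1$, (\ref{W}) gives $W(C,*)=1-\beta+\beta(1-\beta^{h-1})$ and
\[
W(C,(i,j))=-\beta+\beta\bigl(\beta^{h-1}\one_{\{[C_0]=i\}}+\beta^{h-1}\one_{\{[C_1]=j\}}+1-\beta^{h-1}\bigr).
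\]
This is (\ref{gate}). Its positive part is $\beta^h$ for $(i,j)=([C_0],[C_1])$ and zero otherwise, which completes the induction.
\end{proof}

The rewards in (\ref{U}) are not arbitrary, since they come from a product of likelihood ratios. They can nevertheless reproduce (\ref{W}). Relabel the letters so that $\mathcal A=\{2,\dots,H-1\}$, and put
\[
\omega=\frac1{2H},\qquad\rho=p\omega,\qquad\beta=\rho^{3H}.
\]
Let $\E$ consist of the pairs $(a,j)$, $a\in\mathcal A$, $0\le j<3H$, and one extra state $a^\dagger$ for each letter. The \emph{block} of $a$ is $(a,0),\dots,(a,3H-1)$. The \emph{code} of a path $(a_{-1},a_0,\dots,a_m)$, $m\ge1$, consists of the last $H$ states of the block of $a_{-1}$, the blocks of $a_0,\dots,a_{m-1}$, and the state $(a_m,0)$. It is a window with $D=3Hm+H$.

\begin{lemma}\label{embed}
Let $p$ and $\chi$ be rational. There are positive rational transition probabilities $f^0,f^1$ on $\E$ and $\delta>0$ such that, for all $m\ge1$, the value of $U$ at the code of $(a_{-1},\dots,a_m)$ is $\delta^2W(a_0,\dots,a_m)$.
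\end{lemma}

\begin{proof}
Call the following transitions \emph{regular}: those between consecutive states of a block, and those from $(a,3H-1)$ to $a^\dagger$ or to $(a',0)$ with $a\to a'$. Choose $\eta>0$ with
\[
1+\frac\eta q<\frac1{p(1+\eta)^2},
\]
and let $g$ be a positive rational function on $\E$ with $\max g/\min g\le1+\eta$. On regular transitions put
\[
f^0_x(y)=\omega,\qquad f^1_x(y)=p\omega\,g(y)/g(x)\le\omega.
\]
In each row, spread the remaining mass, which is at least $1/2$, equally over the other transitions. On these $f^1\ge f^0$. A window with $k$ irregular transitions therefore satisfies
\[
\Lambda(w)\ge\frac{g(x_D)}{g(x_0)}\,\bigl(p(1+\eta)\bigr)^{-k},
\]
with equality for $k=0$. Hence $1-\Lambda\le\eta$ and $U\le\eta/q$ everywhere. By the choice of $\eta$, $U<0$ whenever $k\ge1$. On windows with $k=0$, equation (\ref{U}) becomes
\begin{equation}\label{reg}
U(w)=1-\frac{g(x_D)}{g(x_0)}+\rho\sum_{y:\ (x_D,y)\text{ regular}}U^+(x_1,\dots,x_D,y).
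\end{equation}

We now choose $g$. For $0\le j<H$ write
\[
g(a,j)=\xi_j(a),\qquad g(a,H+j)=\zeta_j(a),\qquad g(a,2H+j)=1,\qquad g(a^\dagger)=1-B(a).
\]
Start from a code with $a_0=a'$ and $a_m=a$. As the window moves through the block of $a$, the term $1-g(x_D)/g(x_0)$ takes the successive values $t_0,\dots,t_{3H-1}$, where
\[
t_j=1-\xi_j(a),\qquad t_{H+j}=1-\frac{\zeta_j(a)}{\xi_j(a')},\qquad t_{2H+j}=1-\frac1{\zeta_j(a')}\qquad(0\le j<H).
\]
One more regular step leads either to the next code or to a window ending in $a^\dagger$. At the latter, $U=B(a)$.

For small rational $\kappa,\delta>0$ put $\xi_0=\zeta_0=1+\kappa$, $\zeta_1=1$, and
\[
\frac1{\xi_j(a')}=1+\delta\one_{\{j=a'\}},\qquad
\zeta_j(a)=1-\delta\rho^{-H-j}\chi(j,a)\qquad(j\in\mathcal A).
\]
For $j\in\mathcal A$ this gives
\[
\rho^{H+j}t_{H+j}=\delta^2\chi(j,a)\one_{\{j=a'\}}+\delta\chi(j,a)-\delta\rho^{H+j}\one_{\{j=a'\}}.
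\]
So the indices $j,H+j,2H+j$ with $j\in\mathcal A$ contribute $\delta^2\chi(a',a)+u_1(a')+u_2(a)$ to $\sum_i\rho^it_i$, where $u_1,u_2=O(\delta)$. Choose $\xi_1(a')=1+O(\delta)$ so that $\rho^{H+1}t_{H+1}=-u_1(a')$. All remaining unwanted terms depend only on $a$. We can thus choose $B(a)$ so that
\[
\sum_{i<3H}\rho^it_i+\beta B(a)=\delta^2\chi(a',a).
\]
This choice satisfies $\beta B(a)=\kappa-\rho^{2H}\kappa/(1+\kappa)+O(\delta)$.

Take $\kappa$ small, and then $\delta$ small relative to $\kappa$. Then $g$ meets the required bound and $B>0$. Moreover, $\sum_{j\le i<3H}\rho^it_i+\beta B(a)>0$ for every $j\ge1$, because $t_i\ge-O(\delta)$ for $i\ge1$. By backward induction in (\ref{reg}), $U>0$ at every window strictly between two codes, so the positive parts there may be dropped. Iterating (\ref{reg}) $3H$ times shows that $U/\delta^2$ satisfies (\ref{W}) on codes. That equation is a contraction, so $U=\delta^2W$.
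\end{proof}

\begin{theorem}\label{time}
For every rational $p\in(0,1)$ there are a finite set $\E$, an initial state $x$, positive rational transition probabilities $f^0,f^1$, and $\gamma>0$ with the following properties. Choose for each $d$ any stopping time $\tau_d$ maximizing (\ref{disc}). Let $\mathcal S$ be the set of all sequences $(x,x_1,\dots,x_{d+1})$, $d\ge0$, on which $\tau_d=d+1$.
\begin{itemize}
\item[(a)] The set $\mathcal S$ is EXPTIME-hard and cannot be decided in time $O(2^{\gamma d})$.
\item[(b)] For $\tau_d=\tau^*_d$, it can be decided in time $2^{O(d)}$ and is EXPTIME-complete.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a). Among languages decidable in time $2^{O(n)}$, one is EXPTIME-complete, by padding. Another is not decidable in time $O(2^n)$, by the time hierarchy theorem~\cite{hs}. Their disjoint union $\cL$ has both properties. Apply Lemma~\ref{machine} to the complement of $\cL$, and then Lemmata~\ref{compute} and~\ref{embed} with $\beta=\rho^{3H}$. This fixes the chains.

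For an input of length $n$, let $C=(s,z_0\dots z_m)$ be its initial configuration. Take a fixed loading letter $a_{-1}$, the loading letters of $z_0,\dots,z_{m-1}$, and $a_m=(s,z_m,z_0,0,(1,1))$. The code of this path starts at the fixed state $x=(a_{-1},2H)$. It is computable in polynomial time and has $d=O(n+1)$.

Since $[C_0]=[C_1]$, Lemmata~\ref{compute} and~\ref{embed} give $U=-\delta^2\beta^h$ at this code if the input is in $\cL$, and $U=\delta^2\beta^h$ otherwise. By Lemma~\ref{reduce}, the code is in $\mathcal S$ exactly when the input is in $\cL$. Both claims follow, with $\gamma$ small enough.

Part (b). The function $U^+$ is the least nonnegative $u$ satisfying
\[
u(w)\ge1-\Lambda(w)+p\sum_yf^0_{x_D}(y)\,u(x_1,\dots,x_D,y)\quad\text{for all }w.
\]
It is found by minimizing $\sum_wu(w)$. This is a rational linear program of size $2^{O(d)}$, solvable in time polynomial in its size.
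\end{proof}

\appendix[Lemmata]

\begin{lemma}\label{entropy}
There is $K>0$ such that $b(\sigma)\le K\,\bE^1(\sigma\wedge1)$ for all stopping times $\sigma$.
\end{lemma}

\begin{proof}
Put $\rho=\sigma\wedge1$. Then $b(\sigma)\le c\max(1,1/\lambda)\,\bE^0\rho$. Since $\rho/2\le1-e^{-\rho}$ and $1-e^{-y}\le y$ for all real $y$,
\[
\tfrac12\bE^0\rho\le1-\bE^0e^{-\rho}=\bE^1\bigl(1-e^{-\rho-\log L_\rho}\bigr)
\le\bE^1(\rho+\log L_\rho)=(1+\mu^2/2)\,\bE^1\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{descent}
Let $\Phi\in\cC$ and $r>0$. The set of paths on $[0,r]$ along which $\Phi_u\in\cC$ for all $u\le r$ is open. It contains the path $S_u=-Mu$ for all large $M$.
\end{lemma}

\begin{proof}
The map $(u,S)\mapsto\Phi_u$ is continuous, $\cC$ is open and $[0,r]$ is compact. This gives openness. Along $S_u=-Mu$ we have $\Phi_u=e^{-Mu}T_u\Phi+N_u$, where $N_u\in\cK$ and $N_u(s)\le G(r+s)/M$. For small $u_0$ and large $M$, the schedule $T_u\Phi+N_u$ is close to $\Phi$ for all $u\le u_0$. It lies in $\cC$ and dominates $\Phi_u$, so $\Phi_u\in\cC$. On $[u_0,r]$ we have $\Phi_u\to0\in\cC$ uniformly in $u$ as $M\to\infty$.
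\end{proof}

The next fact is the classical description of finite-dimensional shift-invariant spaces.

\begin{lemma}\label{rank}
We have $\sup_tn_t<\infty$ if and only if $G$ is an exponential polynomial. In that case $n_t$ is the order of $G'$ for every $t>0$.
\end{lemma}

\begin{proof}
A finite-dimensional space of functions is closed under pointwise limits. Suppose $V=\operatorname{span}\{T_aG:a\ge0\}$ is finite-dimensional. The averages $\varepsilon^{-1}\int_0^\varepsilon T_aG\,da$ are continuous elements of $V$ and tend pointwise to $G$. Hence $G$ is continuous. The averages are then $C^1$, so $G$ is $C^1$, and by induction $C^\infty$. The span of the shifts of $G'$ is finite-dimensional and contains all derivatives of $G'$, as limits of finite differences. These derivatives are therefore linearly dependent.

Conversely, let $G'$ have order $n$. Its shifts solve the same equation, so $n_t\le n$. The span of its shifts by $a\in[0,t)$ contains the independent functions $G',\dots,G^{(n)}$, so $n_t\ge n$.
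\end{proof}

\begin{lemma}\label{machine}
For every language decidable in time $2^{O(n)}$ there are an alternating queue machine and a polynomial-time map from inputs of length $n$ to configurations $C=(s,z_0\dots z_m)$ with $1\le m=O(n+1)$, such that the following holds. The configuration $C$ has a height $h\ge1$, we have $[C_0]=[C_1]$, and $[C]=1$ exactly for inputs in the language.
\end{lemma}

\begin{proof}
By the theorem of Chandra, Kozen and Stockmeyer~\cite{cks}, deterministic time $2^{O(n)}$ equals alternating space $O(n)$. Take a one-tape alternating Turing machine for the language, with linear space, two choices per step, and identical choices at its first step. If it accepts, it has an accepting tree of depth at most the number $2^{O(n)}$ of its configurations.

Store the tape cyclically, with the head position and one end marked. Two cells are held in the finite control and the rest in the queue. One pass around the tape executes one Turing step, since the new content of a cell depends only on three adjacent cells, the state and the choice. The choice is made in the first move of the pass, with the gate of the Turing state. In all other moves the two successors coincide.

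A second track holds a binary counter, increased once per pass and long enough to exceed the depth above. If the Turing machine halts, the passes continue without changing its tape. The queue machine halts on overflow, with truth value $1$ if an accepting state has been reached. All branches then have the same length.
\end{proof}

\section*{Final remarks}

Condition (A) is used only to find the time $r$ in (\ref{sun}). We do not know whether Theorem~\ref{memory} holds for every nondecreasing penalty. The chains of Theorem~\ref{time} are specially constructed, and the complexity of the optimal rule for independent observations is not settled here.

Neither theorem excludes good approximate detectors. In particular, the margin $\delta^2\beta^h$ in the reduction is doubly exponentially small in $d$. What the theorems exclude is a smooth finite-dimensional exact solution of the precision problem for the Wiener process, and a general exact solution for finite chains that can be evaluated in subexponential time.

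\end{document}
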